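# Optimal thresholding without hard thresholding: sharp recovery bounds for heavy-ball data compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxed optimal $k$-thresholding algorithm takes a gradient or heavy-ball step, compresses the result by a convex quadratic program, and then applies hard thresholding. Optimal thresholding was designed to avoid that last operation, so we ask whether it is needed. It is not. With hard thresholding deleted, the iterates need not be sparse, yet they converge linearly and stably to every $k$-sparse signal when the restricted isometry constant satisfies $\delta_{2k}<3/5$. With hard thresholding replaced by averaging, a null space property suffices, and recovery holds when $\delta_{tk}<(4t-5)/(4t-3)$ for some $t\ge2$. All these bounds are sharp for every $k$: no stepsize, momentum or averaging weight gives convergence from all initial points at or above them. From order $4k$ on, they exceed any bound that heavy-ball optimal thresholding can attain, even with its binary subproblems solved exactly.

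## 1 Introduction

Many reconstruction tasks in signal and image processing ask for a sparse or compressible vector $x\in\mathbb R^n$, given the measurements
$$y=Ax+\nu, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, usually $m<n$, and $\nu$ is noise. A standard model for this sparse linear inverse problem is
$$\min_z\{\|y-Az\|_2^2:\ \|z\|_0\le k\}. \tag{1.2}$$
Algorithms for it are commonly compared by what they require of the restricted isometry constants $\delta_s$ of $A$ [6]. The simplest ones, iterative hard thresholding (IHT) [3] and hard thresholding pursuit (HTP) [9], use the operator $\mathcal H_k$, which keeps the $k$ largest magnitudes of a vector.

Because $\mathcal H_k$ ignores the objective of (1.2), Zhao [17] proposed keeping instead the $k$ entries of a vector $u$ that fit the data best. This gives optimal $k$-thresholding (OT) and its pursuit version (OTP). Selecting these entries is a binary program, whose convex relaxation is the *data compression* problem
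$$\min_w\{\|y-A(u\circ w)\|_2^2:\ \mathbf e^Tw=k,\ 0\le w\le\mathbf e\}. \tag{1.3}$$
Here $\circ$ is the entrywise product and $\mathbf e$ is the vector of ones. Problem (1.3) is a close relative of Breiman's nonnegative garrote [4].

Sun, Zhou and Zhao [15] combined these operators with Polyak's heavy-ball step [14]. They obtained the exact algorithms HBOT and HBOTP and the relaxed algorithms HBROT and HBROTP. An iteration of HBROT reads
$$u^p=x^p+\alpha A^T(y-Ax^p)+\beta(x^p-x^{p-1}),\qquad x^{p+1}=\mathcal H_k(u^p\circ w^p),$$
where $w^p$ solves (1.3) with $u=u^p$.

Hard thresholding has thus returned in the last step. The same happens in [12, 13, 17, 18], and the method of [20] also rounds to a $k$-sparse vector in every iteration. The analyses depend on this, since they apply the restricted isometry property (RIP) to a sparse error vector. We have not found the following question in the literature.

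> *Does data compression recover sparse signals by itself, with no thresholding or rounding, and if so, under which RIP bound exactly?*

The answer is not evident. The vector $u\circ w$ can have full support, and the system $Az=y$ typically has many dense solutions. We study two algorithms:

- Heavy-ball data compression (HBDC), which sets $x^{p+1}=u^p\circ w^p$.
- Its averaged version (HBDC$_\eta$), which sets $x^{p+1}=(1-\eta)x^p+\eta\,u^p\circ w^p$.

Theorem 3.4 shows that HBDC converges under $\delta_{2k}<3/5$, for a fixed region of parameters that contains the standard choice $(\alpha,\beta)=(1,0)$. Theorem 4.2 shows that HBDC$_\eta$ needs only a null space property, and Corollary 4.3 deduces the bound $\delta_{tk}<(4t-5)/(4t-3)$. Theorem 5.1 shows that none of these bounds can be raised. The table compares them with the best published bounds known to us.

| Algorithm | Bound on $\delta_{2k}$ | Bound on $\delta_{3k}$ |
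|---|---|---|
| IHT | 0.3568 [16] | 0.618 [19] |
| HTP | 0.3780 [16] | 0.577 [9] |
| OT, OTP (binary subproblem) | 0.5349 [17] | |
| HBROT, HBROTP | | 0.2118, 0.2079 [15] |
| HBDC | **3/5, sharp** | |
| HBDC$_\eta$ | **3/5, sharp** | **7/9, sharp** |

Our bounds remain below the sharp bound $\delta_{tk}<\sqrt{(t-1)/t}$ of Cai and Zhang [5] for $\ell_1$-minimization. In terms of $\kappa=(1+\delta_{tk})/(1-\delta_{tk})$, our threshold is $4t-4$ and theirs is slightly less than $4t-2$.

The proofs use several known ideas. Following [5], we write dense vectors as averages of sparse ones. The momentum term is handled with the energy of Alvarez and Attouch [2], and the averaging step is Mann's [11]. We combine quadratic inequalities into a Lyapunov function in the spirit of [10]. The main new ingredient is Lemma 3.1, a one-step inequality for (1.3) that assumes neither the RIP nor sparsity of the iterates.

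Section 2 gives notation, tools and the algorithms. Sections 3 and 4 analyze HBDC and HBDC$_\eta$. Section 5 proves sharpness and compares the results with exact optimal thresholding.

## 2 Preliminary and algorithms

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, and $\|h\|_X^2=h^TXh$ for a positive semidefinite matrix $X$. For an index set $S$, the complement is $\overline S$, and $h_S$ is $h$ with the entries outside $S$ set to zero. The set $\mathcal L_k(h)$ indexes $k$ largest magnitudes of $h$, and $\sigma_k(h)_1=\|h-\mathcal H_k(h)\|_1$. The feasible set of (1.3) is $\mathcal P^k$. For the model (1.1) we put
$$S=\mathcal L_k(x),\qquad \nu'=\nu+Ax_{\overline S},$$
so that $y=Ax_S+\nu'$. Random vectors appear only in the proofs and take finitely many values.

### 2.2 Definitions and basic inequalities

**Definition 2.1** [6]. The restricted isometry constant $\delta_s$ of $A$ is the least $\delta\ge0$ such that $(1-\delta)\|h\|^2\le\|Ah\|^2\le(1+\delta)\|h\|^2$ for all $s$-sparse $h$.

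The next definition is a robust form of the mixed null space property of Cohen, Dahmen and DeVore [7].

**Definition 2.2.** Let $0\le\theta<1$ and $\tau>0$. The matrix $A$ satisfies $\mathrm{NSP}(\theta,\tau)$ if
$$\|h\|\le\frac{\theta}{\sqrt k}\,\sigma_k(h)_1+\tau\|Ah\|\qquad\text{for all }h\in\mathbb R^n. \tag{2.1}$$

The following lemma is the pivotal, or pipage, rounding of [8, 1]. We recall its proof.

**Lemma 2.3.** Let $u\in\mathbb R^n$ and $w\in[0,1]^n$ with $\mathbf e^Tw\le\ell$, where $\ell$ is an integer. There is a random $\ell$-sparse vector $\xi$, supported in $\mathrm{supp}(u\circ w)$, such that
$$\mathbb E\xi=u\circ w,\qquad \mathbb E\|\xi\|^2=\sum_iw_iu_i^2 .$$
Moreover, $\mathbb EB(\xi)\ge B(u\circ w)$ for every quadratic form $B$ that is nonnegative on 2-sparse vectors.

*Proof.* While $w$ has two fractional entries, transfer weight between them until one reaches 0 or 1. Choose the direction at random so that the change has mean zero. If one fractional entry remains, round it with mean zero change. The result is a binary vector $W$ with mean $w$ and at most $\lceil\mathbf e^Tw\rceil\le\ell$ ones. Put $\xi=u\circ W$. Each step changes $u\circ w$ by a 2-sparse vector $\Delta$ of conditional mean zero, so it changes the expectation of $B$ by $\mathbb EB(\Delta)\ge0$. $\square$

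### 2.3 Algorithms

**HBDC and HBDC$_\eta$ algorithms.** Given $(A,y,k)$, choose any $x^0,x^1\in\mathbb R^n$ and parameters $\alpha>0$, $\beta\ge0$, $0<\eta\le1$. For $p=1,2,\dots$ do the following.

- **S1.** Set $u^p=x^p+\alpha A^T(y-Ax^p)+\beta(x^p-x^{p-1})$.
- **S2.** Let $w^p$ be any solution of (1.3) with $u=u^p$, and set $z^p=u^p\circ w^p$.
- **S3.** Set $x^{p+1}=(1-\eta)x^p+\eta z^p$.

HBDC is the case $\eta=1$.

**Remark 2.4.** Steps S1 and S2 are those of HBROT [15], so each iteration solves the same quadratic program. If a $k$-sparse output is wanted, one may threshold once after the last iteration, because $\|\mathcal H_k(x^p)-x_S\|\le2\|x^p-x_S\|$.

## 3 Analysis of HBDC

We first introduce coordinates adapted to $S$. Assume that the columns of $A$ indexed by $S$ are linearly independent. Let $\Pi$ be the orthogonal projector onto their span, and let $G$ be their Gram matrix, acting on vectors supported on $S$. Let $x^\circ$ be the vector supported on $S$ with $Ax^\circ=\Pi y$, and put $\nu^\circ=y-Ax^\circ$. Then
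$$A(x^\circ-x_S)=\Pi\nu',\qquad \nu^\circ=(I-\Pi)\nu'. \tag{3.1}$$

For $h\in\mathbb R^n$, let $b=h_{\overline S}$, and let $f$ be the vector supported on $S$ with $Af=-\Pi Ab$. Define
$$a=h_S-f,\qquad r=(I-\Pi)Ab,\qquad g=\alpha Ga-f .$$
These five vectors depend linearly on $h$. We write $a(h)$, $b(h)$, and so on when the argument is needed, and otherwise they carry the same hat or superscript as $h$. They satisfy
$$h=a+f+b,\qquad Ah=Aa+r,\qquad Ab=r-Af, \tag{3.2}$$
and the last two decompositions are orthogonal. We use the inner product
$$\langle h,\hat h\rangle_*=\langle b,\hat b\rangle+\langle f,\hat f\rangle+\alpha\langle Ga,\hat a\rangle$$
and its norm $\|\cdot\|_*$.

The first lemma holds for all values of $\alpha$, $\beta$ and $\eta$.

**Lemma 3.1.** Let $h=x^p-x^\circ$, $\hat h=z^p-x^\circ$, $d=x^p-x^{p-1}$ and $M=\sum_{i\notin S}w_i^p(u_i^p)^2$. Then
$$M-\|\hat b\|^2-\|\hat f\|^2+\langle\hat h-h-\beta d,\hat h\rangle_*+\langle g-\beta f(d),\hat g\rangle+\alpha\langle r+\hat r,\hat r\rangle\le2\alpha\langle\nu^\circ,\hat r\rangle. \tag{3.3}$$

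*Proof.* We have $M=\langle u^p,\hat b\rangle$ and $y-Ax^p=\nu^\circ-Aa-r$. Using S1, (3.2) and $\alpha Ga=g+f$, we obtain
$$M-\langle b+\beta b(d),\hat b\rangle-\langle g+f,\hat f\rangle+\alpha\langle r-\nu^\circ,\hat r\rangle=0. \tag{3.4}$$

The indicator vector of $S$ lies in $\mathcal P^k$. The first-order optimality condition of (1.3) therefore gives
$$\langle Az^p-y,\ A(z^p-u^p_S)\rangle\le0 .$$
Here $Az^p-y=A\hat a+\hat r-\nu^\circ$ and $u^p_S-x^\circ=a-g+\beta a(d)+\beta f(d)$. Multiplying by $\alpha$ and using $\alpha G\hat a=\hat g+\hat f$ yields
$$\alpha\langle G\hat a,\hat a-a-\beta a(d)\rangle+\langle\hat g+\hat f,\ g-\beta f(d)\rangle+\alpha\langle\hat r-\nu^\circ,\hat r\rangle\le0. \tag{3.5}$$
Add (3.4) and (3.5). The terms $\langle g,\hat f\rangle$ cancel, and (3.3) remains. $\square$

In the rest of this section we assume $\delta_{2k}<3/5$ and set
$$\varepsilon=\tfrac35-\delta_{2k},\qquad L=\tfrac85,\qquad R=G/L,\qquad B(h)=\|h\|^2-\|Ah\|^2/L .$$
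The eigenvalues of $R$ lie in $(1/4,1)$. Hence the matrix
$$X=\chi(R),\qquad\text{where}\quad \chi(s)=\frac{(2s-1)^2}{(1-s)(4s-1)},$$
is positive semidefinite. The number $3/5$ enters through the following Kantorovich-type inequality.

**Lemma 3.2.** If $\xi$ is $k$-sparse and supported on $\overline S$, then
$$\|r(\xi)\|^2/L\ \ge\ \|f(\xi)\|^2+\|f(\xi)\|_X^2+\varepsilon\|\xi\|^2 .$$

*Proof.* Let $B'(h)=4\|Ah\|^2/L-\|h\|^2$. For $2k$-sparse $h$ we have $B(h)\ge\varepsilon\|h\|^2/L$ and $B'(h)\ge4\varepsilon\|h\|^2/L$.

Put $f=f(\xi)$ and $H=f+\xi$. The vector $AH=r(\xi)$ is orthogonal to the columns indexed by $S$. Consequently,
$$B(H)-f^T(I-R)^{-1}f=B\big(H-(I-R)^{-1}f\big)\ge\varepsilon\|\xi\|^2/L,$$
$$B'(H)-f^T(4R-I)^{-1}f=B'\big(H+(4R-I)^{-1}f\big)\ge4\varepsilon\|\xi\|^2/L .$$
Add these inequalities and divide by 3. The claim follows from $B(H)+B'(H)=3\|r(\xi)\|^2/L$, from $5/(3L)>1$, and from the identity
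$$\frac1{1-s}+\frac1{4s-1}=3\big(1+\chi(s)\big).\qquad\square$$

We consider the parameter region
$$\alpha\ge\tfrac13,\qquad\beta\ge0,\qquad\alpha+4\beta\le1. \tag{3.6}$$
In this region $\beta\le1/6$, so $\gamma:=1-3\beta$ lies in $[1/2,1]$.

**Lemma 3.3.** Under (3.6), every $s\in(1/4,1)$ satisfies
$$\phi(s):=\frac{\alpha Ls}{\gamma}+\frac{(1-\beta)^2}{\gamma(1+s)+\chi(s)/2}+\beta\ \le\ 2-\frac1{90}.$$

*Proof.* Let $D=1+s+\chi(s)/2\ge1$. The second denominator is at least $\gamma D$, and $\alpha\le1-4\beta$. Expanding and dropping the nonnegative term $(3-1/D)\beta^2$ gives
$$\gamma\,(2-\phi(s))\ge2-7\beta-\tfrac85(1-4\beta)s-\frac{1-2\beta}{D}.$$
Since $\gamma\le1$, it suffices to show that the right side is at least $1/90$. It is affine in $\beta$, and its values at $\beta=0$ and $\beta=1/6$ are
$$2-\frac{8s}5-\frac1D\qquad\text{and}\qquad\frac56-\frac{8s}{15}-\frac2{3D}.$$
For $s\le7/8$, replace $D$ by its lower bound $1+s$. Both expressions become concave in $s$. They equal $4/5$ and $1/6$ at $s=1/4$, and $1/15$ and $1/90$ at $s=7/8$.

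For $s>7/8$ we have $\chi(s)\ge3/2$ and $D\ge21/8$. The expressions are then at least $2/105$ and $29/630$. All six values are at least $1/90$. $\square$

We can now state the main result for HBDC.

**Theorem 3.4.** There are absolute constants $c,C>0$ with the following property. Let $y=Ax+\nu$, let $\varepsilon=3/5-\delta_{2k}>0$, and let $(\alpha,\beta)$ satisfy (3.6). Then every sequence generated by HBDC obeys
$$\|x^p-x_S\|\le C_1(1-c\varepsilon)^p+\frac C\varepsilon\|\nu'\|\qquad(p\ge1), \tag{3.7}$$
where $C_1$ does not depend on $p$. If $x^0$ and $x^1$ are $k$-sparse, one can take $C_1=C(\|x^0-x_S\|+\|x^1-x_S\|)$.

*Proof.* Put $h^p=x^p-x^\circ$ and $d^p=h^p-h^{p-1}$. The absolute constants $c$ and $C$ may change from line to line.

**Step 1: sparse representations.** We choose independent random $k$-sparse vectors $\xi^p$, supported on $\overline S$, with mean $b^p$. For $p\ge2$, apply Lemma 2.3 to $u^{p-1}_{\overline S}$ and $w^{p-1}$. For $p=0,1$, take $\xi^p=b^p$ if $x^p$ is $k$-sparse, and otherwise apply Lemma 2.3 to $(n/k)b^p$ and $(k/n)\mathbf e$. Define
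$$M_p=\mathbb E\|\xi^p\|^2,\qquad v_p=\mathbb EB(\xi^p)-B(b^p).$$
The number $M$ in Lemma 3.1 is then $M_{p+1}$.

The form $B$ is nonnegative on $2k$-sparse vectors. Apply it to the difference of two independent copies of $\xi^p$, to $\xi^p$ itself, and to $\xi^{p+1}-\xi^p$. Taking expectations gives, respectively,
$$v_p\ge0,\qquad B(b^p)+v_p\ge0,\qquad B\big(b(d^{p+1})\big)+v_p+v_{p+1}\ge0. \tag{3.8}$$
Next,
$$M_p-\|b^p\|^2=v_p+\frac1L\,\mathbb E\|A(\xi^p-b^p)\|^2\ge v_p+\frac1L\big(\mathbb E\|r(\xi^p)\|^2-\|r^p\|^2\big).$$
Lemma 3.2 and Jensen's inequality now yield
$$M_p-\|b^p\|^2-\|f^p\|^2\ge v_p+\|f^p\|_X^2+\varepsilon M_p-\|r^p\|^2/L. \tag{3.9}$$

**Step 2: a dissipation inequality.** We apply (3.3) with $h=h^p$, $\hat h=h^{p+1}$ and $d=d^p$, and we write $\hat d=d^{p+1}$. The first three terms of (3.3) are bounded below by (3.9) at index $p+1$. For the fourth term, set
$$K_p=\tfrac12\|h^p\|_*^2-\tfrac\beta2\|h^{p-1}\|_*^2+\beta\|d^p\|_*^2 .$$
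Polarization gives
$$\langle\hat d-\beta d,\hat h\rangle_*=K_{p+1}-K_p+\tfrac\gamma2\|\hat d\|_*^2+\tfrac\beta2\|\hat d-d\|_*^2 .$$

We combine the resulting terms by three estimates. By (3.8), (3.2) and $\gamma\le1$,
$$v_{p+1}+\tfrac\gamma2\|b(\hat d)\|^2\ge\tfrac12(v_{p+1}-v_p)+\tfrac\gamma2\|f(\hat d)\|_R^2+\tfrac\gamma{2L}\|\hat r-r\|^2 .$$
Since $\gamma\ge1/2$, $\alpha\ge1/(2L)$ and $2\langle r+\hat r,\hat r\rangle=\|\hat r+r\|^2+\|\hat r\|^2-\|r\|^2$, the parallelogram law gives
$$\tfrac\gamma{2L}\|\hat r-r\|^2+\alpha\langle r+\hat r,\hat r\rangle-\tfrac1L\|\hat r\|^2\ge\tfrac12\big(\alpha-\tfrac1L\big)\big(\|\hat r\|^2-\|r\|^2\big).$$
The same law gives
$$\|\hat f\|_X^2\ge\tfrac12\big(\|\hat f\|_X^2-\|f\|_X^2\big)+\tfrac14\|f(\hat d)\|_X^2 .$$

Define
$$\Lambda_p=K_p+\tfrac12\Big(v_p+\|f^p\|_X^2+\big(\alpha-\tfrac1L\big)\|r^p\|^2\Big),$$
$$\Gamma=\gamma\alpha\|a(\hat d)\|_G^2+\|f(\hat d)\|^2_{\gamma(I+R)+X/2}+\beta\|f(\hat d-d)\|^2 .$$
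With the estimates above, (3.3) implies
$$\Lambda_{p+1}-\Lambda_p+\varepsilon M_{p+1}+\tfrac12\Gamma+\|\hat g\|^2-\langle\zeta,\hat g\rangle\le2\alpha\langle\nu^\circ,\hat r\rangle,$$
where
$$\zeta=\hat g-g+\beta f(d)=\alpha Ga(\hat d)-(1-\beta)f(\hat d)-\beta f(\hat d-d).$$
Apply the Cauchy–Schwarz inequality to each coordinate of $\zeta$ in an orthonormal eigenbasis of $R$. By Lemma 3.3, this gives $\|\zeta\|^2\le(2-\frac1{90})\Gamma$. Hence
$$\langle\zeta,\hat g\rangle\le\tfrac12\Gamma+\big(1-\tfrac1{180}\big)\|\hat g\|^2 .$$
Also $\|\hat r\|^2\le LM_{p+1}$, so $2\alpha\langle\nu^\circ,\hat r\rangle\le\frac\varepsilon2M_{p+1}+\frac4\varepsilon\|\nu'\|^2$. Writing $\Xi_p=M_p+\|g^p\|^2$, we arrive at
$$\Lambda_{p+1}+\frac\varepsilon{180}\,\Xi_{p+1}\le\Lambda_p+\frac4\varepsilon\|\nu'\|^2. \tag{3.10}$$

**Step 3: contraction.** Since $\|h^{p-1}\|_*^2\le2\|h^p\|_*^2+2\|d^p\|_*^2$ and $\beta\le1/6$, we have $K_p\ge\frac13\|h^p\|_*^2$. By (3.8),
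$$\big(\alpha-\tfrac1L\big)\|r^p\|^2\ge-\tfrac1{2L}\|Ab^p\|^2\ge-\tfrac12\big(\|b^p\|^2+v_p\big).$$
Therefore
$$\Lambda_p\ge\tfrac1{12}\|h^p\|_*^2\ge c\|h^p\|^2. \tag{3.11}$$

For an upper bound, note that $\|b^p\|^2\le M_p$ and $\|Af^p\|^2+\|r^p\|^2\le LM_p$. In particular $\|f^p\|^2\le4M_p$, and (3.9) gives $v_p+\|f^p\|_X^2\le2M_p$. Moreover $a^p=(\alpha G)^{-1}(g^p+f^p)$, and $\alpha G\succeq\frac2{15}I$. It follows that
$$\Lambda_p\le C(\Xi_p+\Xi_{p-1}). \tag{3.12}$$

Let $\widetilde\Lambda_p=\Lambda_p+\frac\varepsilon{360}\Xi_p$. By (3.12) and (3.10),
$$(1+c\varepsilon)\widetilde\Lambda_{p+1}\le\widetilde\Lambda_{p+1}+\frac\varepsilon{360}(\Xi_{p+1}+\Xi_p)\le\widetilde\Lambda_p+\frac4\varepsilon\|\nu'\|^2 .$$
Thus $\widetilde\Lambda_p\le(1+c\varepsilon)^{1-p}\widetilde\Lambda_1+C\varepsilon^{-2}\|\nu'\|^2$. By (3.1), $\|x^\circ-x_S\|\le2\|\nu'\|$, so (3.7) follows from (3.11).

If $x^0$ and $x^1$ are $k$-sparse, then $\Xi_j\le C\|h^j\|^2$ for $j=0,1$. Together with (3.12), this gives the stated value of $C_1$. $\square$

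**Corollary 3.5.** If $\delta_{2k}<3/5$ and (3.6) holds, then for every $k$-sparse $x$ and $y=Ax$, HBDC converges linearly to $x$ from any initial points.

## 4 Analysis of HBDC$_\eta$

Averaging permits long steps in S1, which lets the algorithm benefit from the RIP of higher order. We first relate the RIP to Definition 2.2. The splitting at the start of the proof is taken from [5].

**Lemma 4.1.** Let $\ell$ be a positive integer, let $\delta_{k+\ell}\le\delta<1$, and put $\kappa=(1+\delta)/(1-\delta)$. Then every $h\in\mathbb R^n$ satisfies
$$\|h\|\le\sqrt{\frac\kappa{4\ell}}\ \sigma_k(h)_1+2\kappa\|Ah\|. \tag{4.1}$$

*Proof.* Put $\sigma=\sigma_k(h)_1$. The RIP gives (4.1) for $(k+\ell)$-sparse $h$, so assume that $h$ is not $(k+\ell)$-sparse.

Let $j$ be the number of entries outside $\mathcal L_k(h)$ whose magnitude exceeds $\sigma/\ell$. Then $j<\ell$. Write $h=h'+h''$, where $h'$ consists of these entries and those in $\mathcal L_k(h)$. We have $h''\ne0$, $\|h''\|_\infty\le\sigma/\ell$ and $\|h''\|_1\le(\ell-j)\sigma/\ell$.

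Apply Lemma 2.3 with $u=(\sigma/\ell)\,\mathrm{sign}(h'')$ and $w=(\ell/\sigma)|h''|$. It gives a random $(\ell-j)$-sparse vector $\xi$ with mean $h''$ and $M:=\mathbb E\|\xi\|^2\le\sigma^2/\ell$.

Let $L=1+\delta$ and $B(z,z')=\langle z,z'\rangle-\langle Az,Az'\rangle/L$, and write $B(z)=B(z,z)$. For $(k+\ell)$-sparse $z$ we have $0\le B(z)\le(1-1/\kappa)\|z\|^2$. Define $\omega$ by
$$\omega M=\|h''\|^2+\mathbb EB(\xi)-B(h'')=M-\tfrac1L\,\mathbb E\|A(\xi-h'')\|^2 .$$
By Lemma 2.3, $\|h''\|^2\le\omega M\le M$. Define $U,V>0$ by
$$U^2=\|h'\|^2+\omega M,\qquad V^2=\|h'\|^2+\omega^2M .$$
Then $\|h\|\le U$ and $U^2-V^2\le M/4$.

For each outcome, the vectors $H_1=h'+\xi$ and $H_2=h'+\omega\xi$ are supported in a common set of size at most $k+\ell$. Since $\mathbb E\|H_2\|^2=V^2$, we have $\|A(h'+\omega h'')\|\le\sqrt L\,V$. Direct calculation gives
$$\mathbb EB(H_1)=U^2-\|Ah\|^2/L\le U^2,\qquad \mathbb EB(H_2)\le(1-1/\kappa)V^2,$$
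$$\mathbb EB(H_1,H_2)=V^2-\tfrac1L\langle Ah,A(h'+\omega h'')\rangle\ge V^2-V\|Ah\| .$$
The Cauchy–Schwarz inequality for $B$ now yields $V\le\sqrt{1-1/\kappa}\,U+\|Ah\|$. Insert this in $U^2-V^2\le M/4$ and complete the square:
$$\Big(U-\sqrt{\kappa^2-\kappa}\,\|Ah\|\Big)^2\le\frac{\kappa M}4+\kappa^2\|Ah\|^2 .$$
Hence $U\le\frac12\sqrt{\kappa M}+2\kappa\|Ah\|$, which implies (4.1). $\square$

**Theorem 4.2.** Let $y=Ax+\nu$, where $A$ satisfies $\mathrm{NSP}(\theta,\tau)$. Let $L$ be any number such that $\|Ah\|^2\le L\|h\|^2$ for all $k$-sparse $h$. Assume that
$$\alpha\ge\frac{2\tau^2}{1-\theta},\qquad0\le\beta\le1,\qquad0<\eta\le\frac1{8\alpha L}. \tag{4.2}$$
Then every sequence generated by HBDC$_\eta$ obeys
$$\|x^p-x_S\|\le C_1\Big(1-\frac{\eta(1-\theta)}{16}\Big)^{(p-1)/2}+24\sqrt{\frac\alpha{1-\theta}}\ \|\nu'\|\qquad(p\ge1), \tag{4.3}$$
where $C_1$ does not depend on $p$. If $x^0=x^1=0$, one can take $C_1=\sqrt{2\alpha(1+\alpha L)}\,\|y\|$.

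*Proof.* Put $\varepsilon=1-\theta$ and $\lambda=\alpha L$. Applying (2.1) to $k$-sparse vectors gives $G\succeq\tau^{-2}I$. So the coordinates of Section 3 are defined, and
$$(2/\varepsilon)I\preceq\alpha G\preceq\lambda I,\qquad\lambda\ge2/\varepsilon\ge2 .$$
Consequently, every $h$ satisfies
$$\|h\|^2\le2\|h\|_*^2,\qquad\alpha\|a\|_G^2\le\|g\|^2+\|f\|^2,\qquad\|g\|^2\le(\lambda+1)\|h\|_*^2. \tag{4.4}$$
Introduce the positive semidefinite forms
$$\langle h,\hat h\rangle_\circ=\langle g,\hat g\rangle+\alpha\langle r,\hat r\rangle,\qquad\mathcal N(h,\hat h)=\langle h,\hat h\rangle_*+\langle h,\hat h\rangle_\circ,$$
and write $\mathcal N(h)=\mathcal N(h,h)$.

Now use the notation of Lemma 3.1, and put $s=\hat h-h$. By the Cauchy–Schwarz inequality, $\|\hat b\|_1\le\sqrt{kM}$. Apply (2.1) to $\hat f+\hat b$, whose image under $A$ is $\hat r$. By convexity of the square and (4.2),
$$\|\hat f\|^2+\|\hat b\|^2\le\theta M+\frac{\tau^2}\varepsilon\|\hat r\|^2\le\theta M+\frac\alpha2\|\hat r\|^2. \tag{4.5}$$
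Define
$$D=\varepsilon M+\tfrac\alpha2\|\hat r\|^2+\|s\|_*^2+\|h\|_\circ^2 .$$
We have $\mathcal N(h,s)=\langle s,\hat h\rangle_*+\langle h,\hat h\rangle_\circ-\|s\|_*^2-\|h\|_\circ^2$. Thus (3.3) and (4.5) give
$$\mathcal N(h,s)\le-D+2\alpha\langle\nu^\circ,\hat r\rangle+\beta\big(\langle d,\hat h\rangle_*+\langle f(d),\hat g\rangle\big). \tag{4.6}$$

Next we show that $D$ controls all the quantities involved. By (4.5),
$$\|f\|^2+\|b\|^2\le2\big(\|\hat f\|^2+\|\hat b\|^2\big)+2\|s\|_*^2\le\tfrac2\varepsilon\big(D-\|h\|_\circ^2\big).$$
With (4.4), this yields
$$\mathcal N(h)\le\frac4\varepsilon D,\qquad\mathcal N(s)\le(\lambda+2)\|s\|_*^2+2\alpha\|\hat r\|^2+2\alpha\|r\|^2\le2\lambda D. \tag{4.7}$$
In particular, $\mathcal N(\hat h)\le2\mathcal N(h)+2\mathcal N(s)\le8\lambda D$. The momentum term in (4.6) is therefore at most
$$\|d\|_*\sqrt{2\mathcal N(\hat h)}\le\tfrac14D+16\lambda\|d\|_*^2 .$$
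The noise term is at most $\frac\alpha8\|\hat r\|^2+8\alpha\|\nu'\|^2\le\frac14D+8\alpha\|\nu'\|^2$.

By S3, $x^{p+1}-x^\circ=h+\eta s$. Hence (4.6) and (4.7) imply
$$\mathcal N(h+\eta s)\le\mathcal N(h)-\eta(1-2\eta\lambda)D+32\eta\lambda\|d\|_*^2+16\eta\alpha\|\nu'\|^2 .$$
Set
$$\Lambda_p=\mathcal N(x^p-x^\circ)+64\eta\lambda\|x^p-x^{p-1}\|_*^2 .$$
We have $\|x^{p+1}-x^p\|_*^2\le\eta^2D$. Also $1-2\eta\lambda-64\eta^2\lambda\ge1/4$, because $\eta\lambda\le1/8$ and $\eta\le1/16$. Using the first bound in (4.7), we obtain
$$\Lambda_{p+1}\le\Big(1-\frac{\eta\varepsilon}{16}\Big)\Lambda_p+16\eta\alpha\|\nu'\|^2 .$$
So $\Lambda_p\le(1-\eta\varepsilon/16)^{p-1}\Lambda_1+256\alpha\|\nu'\|^2/\varepsilon$.

Finally, $\|x^p-x^\circ\|^2\le2\Lambda_p$ by (4.4), and $\|x^\circ-x_S\|\le\tau\|\nu'\|\le\sqrt\alpha\,\|\nu'\|$ by (3.1). This proves (4.3) with $C_1=\sqrt{2\Lambda_1}$. If $x^0=x^1=0$, then $\Lambda_1=\alpha\|Ax^\circ\|^2+\|\alpha Gx^\circ\|^2\le\alpha(1+\lambda)\|y\|^2$. $\square$

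**Corollary 4.3.** Let $t\ge2$, with $tk$ an integer, and suppose that
$$\delta_{tk}\le\delta<\delta^*(t):=\frac{4t-5}{4t-3}.$$
Put $\kappa=(1+\delta)/(1-\delta)$. Then Theorem 4.2 applies with
$$\theta=\sqrt{\frac{\kappa}{4(t-1)}},\qquad\tau=2\kappa,\qquad L=1+\delta .$$
In particular, the parameters can be chosen so that the rate and the noise constant depend only on $t$ and $\delta$.

*Proof.* Use Lemma 4.1 with $\ell=(t-1)k$. The condition $\delta<\delta^*(t)$ is equivalent to $\kappa<4(t-1)$, that is, to $\theta<1$. $\square$

**Remark 4.4.** Suppose only that
$$\sqrt k\,\|h\|<\sigma_k(h)_1\qquad\text{for all }h\in\ker A\setminus\{0\}. \tag{4.8}$$
By compactness, (2.1) holds on $\ker A$ for some $\theta<1$. The distance from any $h$ to $\ker A$ is at most a constant times $\|Ah\|$, so (2.1) holds everywhere for some $\tau$. Thus (4.8) alone guarantees recovery by HBDC$_\eta$ with suitable parameters. Unlike the RIP, this condition is unchanged when $A$ is multiplied on the left by an invertible matrix.

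## 5 Sharpness of the bounds

### 5.1 Spurious fixed points

Since $\delta^*(2)=3/5$, the next theorem covers both Theorem 3.4 and Corollary 4.3.

**Theorem 5.1.** Let $k\ge1$, let $t\ge2$ with $tk$ an integer, and let $\delta^*(t)\le\delta<1$. There are an underdetermined matrix $A$ with $\delta_{tk}\le\delta$ and a $k$-sparse vector $x$ with the following property. For $y=Ax$ and every $\alpha>0$ there is a point $z\ne x$ such that, for all $\beta$ and $\eta$, the constant sequence $x^p=z$ is a run of HBDC$_\eta$. If $\delta>\delta^*(t)$, it is the only run with $x^0=x^1=z$.

*Proof.* Put $J=2(t-1)$, $L=1+\delta$ and $\kappa=L/(1-\delta)$, so that $\kappa\ge2J$. Define $\rho>0$ by $\rho^2=2/(J(\kappa-2))$. Then
$$J(J-1)\rho^2\le1, \tag{5.1}$$
with strict inequality if $\delta>\delta^*(t)$. In particular, $\rho<1$.

Let $n=(J+1)k$, let $S$ be a set of $k$ indices, and put $T=\overline S$. Set
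$$x=\mathbf e_S,\qquad v=\mathbf e_S-\rho\,\mathbf e_T,$$
and choose $A\in\mathbb R^{(n-1)\times n}$ with $A^TA=L(I-vv^T/\|v\|^2)$. The entries of $v$ outside its $tk$ largest magnitudes carry the fraction
$$\frac{(J/2)\rho^2}{1+J\rho^2}=\frac1\kappa$$
of $\|v\|^2$. Hence $(L/\kappa)\|h\|^2\le\|Ah\|^2\le L\|h\|^2$ for all $tk$-sparse $h$, which means $\delta_{tk}\le\delta$.

Let $z=q\,\mathbf e_T$. Since $Av=0$, we have $y-Az=(1-q/\rho)Ax$, and therefore
$$A^T(y-Az)=\lambda\,(J\rho\,\mathbf e_S+\mathbf e_T),\qquad\lambda=\frac{L(\rho-q)}{1+J\rho^2}.$$
Choose the unique $q\in(0,\rho)$ with $\alpha\lambda=(J-1)q$. At $x^p=x^{p-1}=z$, step S1 gives
$$u=Jq\,\big((J-1)\rho\,\mathbf e_S+\mathbf e_T\big).$$
The vector $w=\mathbf e_T/J$ lies in $\mathcal P^k$ and satisfies $u\circ w=z$. The negative gradient of the objective of (1.3) at $w$ is
$$2u\circ A^T(y-Az)=2\lambda Jq\,\big(J(J-1)\rho^2\,\mathbf e_S+\mathbf e_T\big).$$
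By (5.1), $w$ maximizes the inner product with this vector over $\mathcal P^k$. So $w$ solves (1.3), and $z$ is a fixed point.

If (5.1) is strict, convexity shows that every solution of (1.3) is supported on $T$. The objective is strictly convex in these coordinates, because $A$ is injective on vectors supported on $T$. The solution is then unique. $\square$

For $\delta=\delta^*(t)$, the kernel vector above satisfies $\sqrt k\,\|v\|=\sigma_k(v)_1$. Thus the strict inequality in (4.8) cannot be weakened to a non-strict one.

### 5.2 Comparison with exact optimal thresholding

HBOT takes step S1, solves (1.3) over binary vectors $w$, and sets $x^{p+1}=u^p\circ w$. HBOTP follows this with least squares on the support [15]. Our bounds $\delta^*(t)$ tend to 1 as $t$ grows. For these two algorithms, no RIP bound of any order can exceed $7/9$.

**Proposition 5.2.** Let $7/9<\delta<1$, $k\ge1$, $\alpha>0$ and $\beta\ge0$. There are a matrix $A$ with $(1-\delta)I\preceq A^TA\preceq(1+\delta)I$ and $k$-sparse vectors $z\ne x$ such that HBOT and HBOTP, with $y=Ax$ and $x^0=x^1=z$, remain at $z$.

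*Proof.* Put $L=1+\delta$. First let $k=1$ and $x=(1,0)^T$.

If $\alpha L>2$, take $A=\sqrt L\,I$ and $z=0$. Then $u=(\alpha L,0)^T$. Keeping its first entry gives the squared residual $L(\alpha L-1)^2>L$, so both algorithms stay at zero.

If $\alpha L\le2$, put $\zeta=\frac18-\frac{1-\delta}{1+\delta}\in(0,\frac18)$ and take
$$A^TA=L\begin{pmatrix}g_1&c\\c&g_2\end{pmatrix},\qquad g_1=\tfrac38-\zeta,\quad g_2=\tfrac34-\zeta,\quad c^2=\tfrac5{32}.$$
The eigenvalues of $A^TA$ are $L(1-\zeta)$ and $1-\delta$. Let $z=(0,c/g_2)^T$, which is the least squares solution on the second coordinate. Put $s=g_1-c^2/g_2$, so that $0<s<\frac16-\zeta$. Then $u=(\alpha Ls,\ c/g_2)^T$. Keeping the second entry gives the squared residual $Ls$. Keeping the first gives
$$Lg_1(1-\alpha Ls)^2>\tfrac49Lg_1=L\big(\tfrac16-\tfrac49\zeta\big)>Ls .$$
So both algorithms stay at $z$.

For $k>1$, append $k-1$ orthonormal columns orthogonal to the first two. Give $x$ and $z$ the same sufficiently large entries on the new coordinates. These entries are always kept, and the argument is unchanged. $\square$

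Since $\delta^*(4)=11/13>7/9$, the averaged convex iteration has an RIP guarantee of order $4k$ that HBOT and HBOTP cannot match with any fixed $(\alpha,\beta)$.

## 6 Conclusions

Data compression recovers sparse signals without hard thresholding. The exact RIP threshold of HBDC at order $2k$ is $3/5$ throughout the parameter region (3.6). With averaging, the exact threshold at order $tk$ is $(4t-5)/(4t-3)$, and a null space property suffices.

These results have three limits. Sharpness refers to convergence from arbitrary initial points, and we have not determined the threshold for the particular start $x^0=x^1=0$. We do not know whether averaging is necessary to reach $7/9$ at order $3k$. Finally, the comparison with HBROT and HBROTP concerns their published guarantees, and we make no claim about relative speed in practice.
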